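\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Optimal Probability of Exact Recovery\\ in the Geometric SBM at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaudio, Niu, and Wei located the exact recovery threshold of the two-community Geometric Stochastic Block Model for fixed edge probabilities and logarithmic degrees. We determine the optimal probability of exact recovery itself, up to an additive $o(1)$. The visibility radius and the laws of the pairwise observations may vary arbitrarily with the size of the graph, so the result covers the critical window at every scale, from the connectivity radius to the classical block model. In dimension $d\ge2$ the optimal probability is $e^{-\mu}+o(1)$ for an explicit integral $\mu$. In dimension one there is a second factor, defined by a Poisson process indexed by integer partitions. This settles all boundary cases of the threshold theorem. A single polynomial-time algorithm attains the optimal probability. It needs no bound on likelihood ratios, and it runs in linear time in the original model.
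\end{abstract}

\section{Introduction}

In community detection one observes a network and tries to infer a hidden partition of its vertices. The standard test case is the Stochastic Block Model (SBM) \cite{HLL}. Its exact recovery threshold is known \cite{ABH,AS}, and for two communities Mossel, Neeman, and Sly \cite{MNS} gave a necessary and sufficient condition that holds for arbitrary sequences of edge probabilities.

Sankararaman and Baccelli \cite{SB} added geometry to this model. In their Geometric SBM (GSBM), the vertices are the points of a Poisson process, their locations are observed, and only nearby vertices can be joined. Abbe, Baccelli, and Sankararaman \cite{ABS} found a regime in which exact recovery is impossible and conjectured that it could not be enlarged. Gaudio, Niu, and Wei \cite{GNW} proved the conjecture, with an extra condition in dimension one, using a linear-time algorithm. Their theorem has since been extended to more communities and general observations \cite{GGNW,GG}, and to distance-dependent observations \cite{AKL,GJ1,GJ2,HOS}. These results fix the observation laws, take neighborhoods on the logarithmic scale, and assume that the parameters lie strictly on one side of the threshold.

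We remove these three restrictions for two symmetric communities, and we compute the success probability of the best estimator. Let $\mu$ be the expected number of vertices misclassified by the \emph{genie-aided} estimator, which labels each vertex knowing all the other labels. For $d\ge2$, the optimal probability of exact recovery is $e^{-\mu}+o(1)$. Moreover, when $\mu$ is bounded, our algorithm errs at exactly the same vertices as the genie, with near-ties broken at random. This is a sharp form of the local to global amplification established in \cite{GNW}.

For $d=1$ a second mechanism appears. A gap slightly shorter than the visibility radius is crossed by only a few visible pairs, and their observations may reverse the labels of a whole arc. The crossing pairs form the Ferrers diagram of an integer partition, and every partition turns out to occur at the same asymptotic rate. This leads to an explicit correction factor.

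Two difficulties arise beyond \cite{GNW}. First, in the critical window the error exponent has no slack, so the last step cannot absorb even a few wrong labels. We therefore isolate a small set of uncertain vertices, show that all other labels are correct, and maximize the likelihood over the remaining choices. Second, likelihood ratios may be infinite, so that one wrong label can rule out the truth. Handling this case is posed as an open problem in \cite{HOS}. We do so for two symmetric communities by using clipped likelihood ratios until the last step.

\paragraph*{Notation and organization.}
Asymptotics refer to the expected number of vertices $N\to\infty$, and $\ell=\log N$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The unit ball of $\R^d$ has volume $\nu_d$, and $\sign(0)=1$. Section \ref{sec:results} states the results and Section \ref{sec:algorithm} gives the algorithm. Sections \ref{sec:phase1} and \ref{sec:phase2} analyze its phases. Section \ref{sec:limit} proves optimality and computes the limiting probability. Sections \ref{sec:related} and \ref{sec:future} discuss related work and open questions.

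\section{Model and main results}\label{sec:results}

Let $\T=(\R/N^{1/d}\mathbb{Z})^d$ be the torus of volume $N$, with toroidal Euclidean distance $\|u-v\|$.

\begin{definition}\label{def:model}
Let $0<r\le\operatorname{diam}\T$. For $x\in[0,r]$, let $P_x,Q_x$ be probability laws with jointly measurable densities $p_x,q_x$ with respect to a common $\sigma$-finite measure.
\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity one on $\T$.
\item The labels $\sigma_v\in\{\pm1\}$, $v\in V$, are independent and uniform.
\item Distinct vertices $u,v$ form a \emph{visible} pair if $x=\|u-v\|\le r$. Given $(V,\sigma)$, each visible pair has an independent observation $Y_{uv}$, with law $P_x$ if $\sigma_u=\sigma_v$ and $Q_x$ otherwise.
\end{enumerate}
An estimator $\widetilde\sigma$ knows the model and sees $(V,Y)$. We write $\Popt=\sup_{\widetilde\sigma}\pr(\widetilde\sigma=\pm\sigma)$. Exact recovery is \emph{achievable} if $\Popt\to1$.
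\end{definition}

Let $m$ be the volume of a ball of radius $r$ in $\T$. For $x\in\T$ with $\|x\|\le r$, write $p_x=p_{\|x\|}$ and $q_x=q_{\|x\|}$, and set
\[
\varphi_x(t)=\int_{p_xq_x>0}\sqrt{p_xq_x}\;e^{it\log(p_x/q_x)},\qquad h(x)=1-\varphi_x(0).
\]
For $\|x\|>r$, set $\varphi_x\equiv1$ and $h(x)=0$. Thus $h$ is a squared Hellinger distance. Let $h_*=\sup h$ and $I=\int_\T h$. When the laws do not depend on distance, we write $h$ for $h_*$.

The model $\mathrm{GSBM}(\lambda,n,a,b,d)$ of \cite{GNW} is, after rescaling space, the case
\[
N=\lambda n,\quad r=(\lambda\log n)^{1/d},\quad P_x=\mathrm{Bern}(a),\quad Q_x=\mathrm{Bern}(b),
\]
with constants $\lambda>0$ and $a\ne b$. There $h=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ and $I=\lambda\nu_dh\log n$.

\begin{theorem}[\cite{ABS,GNW}]\label{thm:old}
In $\mathrm{GSBM}(\lambda,n,a,b,d)$, exact recovery is achievable in time $O(n\log n)$ if $\lambda\nu_dh>1$ and either $d\ge2$ or $\lambda>1$. It is not achievable if $\lambda\nu_dh<1$, or if $d=1$ and $\lambda<1$.
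\end{theorem}

We let $r$, $P_x$ and $Q_x$ depend on $N$, subject only to the following condition.

\begin{assumption}\label{ass}
The dimension $d$ is fixed. For a fixed function $\omega$ with $\omega(t)\to0$ as $t\to0$,
\[
\vol\{x:\|x\|\le r,\ h(x)<th_*\}\le\omega(t)\,m\qquad(0<t<1).
\]
If $d=1$, the laws $P_x,Q_x$ do not depend on $x\in[0,r]$.
\end{assumption}

For laws that do not depend on distance, this imposes no restriction on $r$, $P$ or $Q$. For $d\ge2$ it also holds for rescalings of any fixed family with $P_x\ne Q_x$ for almost every $x$, which includes the model of \cite{GJ1}.

The first quantity in our formula is
\begin{equation}\label{eq:mu}
\mu=\frac N\pi\int_\R\frac{e^{-\psi(t)}}{1+4t^2}\,dt,\qquad \psi(t)=\int_\T\big(1-\operatorname{Re}\varphi_x(t)\big)\,dx .
\end{equation}
Lemma \ref{lem:genie} identifies $\mu$ as the expected number of errors of the genie, and shows that
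\begin{equation}\label{eq:mubounds}
\frac{c\,Ne^{-I}}{\sqrt{1+I}}\le\mu\le\frac{Ne^{-I}}2
\end{equation}
for an absolute constant $c>0$. To define the second quantity, let
\[
L_{uv}=\log\frac{p_{u-v}(Y_{uv})}{q_{u-v}(Y_{uv})}\in[-\infty,\infty],\qquad X_{uv}=\sigma_u\sigma_vL_{uv}\in(-\infty,\infty]
\]
for visible pairs, and let both be $0$ otherwise.

\begin{definition}[Gap factor]\label{def:gap}
Let $d=1$ and $\gamma=Ne^{-r}$. Identify an integer partition $\Gamma=(n_1\ge n_2\ge\cdots)$ with its \emph{Ferrers graph}, the bipartite graph in which left vertex $j$ is joined to right vertices $1,\dots,n_j$. It has $|\Gamma|=\sum_jn_j$ edges. Put labels on its vertices and observations on its edges as in Definition \ref{def:model}, and let $S_\Gamma$ be the sum of $X_{uv}$ over the edges. The empty partition is allowed, with $S_\emptyset=0$.

Independently for every $\Gamma$, draw $\mathrm{Poisson}(\gamma)$ many independent copies of the vector $(S_\Gamma,\xi)$, where $\xi$ is an independent uniform variable on $[-1,1]$ that breaks ties. Order vectors lexicographically, and say that two of them \emph{conflict} if their sum is negative. The \emph{gap factor} $\Phi=\Phi_{P,Q}(\gamma)$ is the probability that no two of the vectors conflict.

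For $d\ge2$, set $\gamma=0$ and $\Phi=1$.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
For every sequence of models satisfying Assumption \ref{ass},
\[
\Popt=e^{-\mu}\,\Phi+o(1).
\]
Algorithm \ref{alg} recovers $\pm\sigma$ with probability $\Popt-o(1)$ in time $O(N+Nm+m^2\log N)$. If $d\ge2$ and $\mu=O(1)$, the number of vertices that it misclassifies, up to a global sign, is within $o(1)$ of $\mathrm{Poisson}(\mu)$ in total variation.
\end{theorem}

There are about $Nm/2$ observations. In $\mathrm{GSBM}(\lambda,n,a,b,d)$ the running time is $O(n\log n)$, as in Theorem \ref{thm:old}.

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
Under Assumption \ref{ass}, exact recovery is achievable if and only if $\mu\to0$ and $\gamma\to0$.
\end{corollary}

By \eqref{eq:mubounds}, this contains Theorem \ref{thm:old}. It also covers sparse edges over long distances, weak signals with $a-b\to0$, and the SBM on a Poisson number of vertices ($r=\operatorname{diam}\T$). The next corollary treats the cases left open by Theorem \ref{thm:old}. We write $\Phi_{a,b}$ for the gap factor of Bernoulli laws.

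\begin{corollary}[Boundary cases]\label{cor:boundary}
Consider $\mathrm{GSBM}(\lambda,n,a,b,d)$.
\begin{enumerate}
\item Let $\lambda\nu_dh=1$, and let $d\ge2$ or $\lambda>1$. Then exact recovery is achievable unless $\{a,b\}=\{0,1\}$, in which case $\Popt\to e^{-1/(2\nu_d)}$.
\item Let $d=1$, $\lambda=1$ and $2h\ge1$. Then $\Popt\to\Phi_{a,b}(1)\in(0,1)$. If $\{a,b\}=\{0,1\}$, this limit is $2e^{-1/2}-e^{-1}$.
\end{enumerate}
\end{corollary}

To describe the critical window, put $(w_1,L_1)=(\sqrt{ab},\log\frac ab)$ and $(w_2,L_2)=(\sqrt{(1-a)(1-b)},\log\frac{1-a}{1-b})$, discarding an index $j$ if $w_j=0$. Let $\Delta$ be the largest number of which all remaining $L_j$ are integer multiples, and set
\[
c_{a,b}=\sqrt{\frac{2h}{\pi\sum_jw_jL_j^2}}\cdot\frac\Delta4\coth\frac\Delta4 .
\]
If there is no such $\Delta$, replace $\frac\Delta4\coth\frac\Delta4$ by $1$.

\begin{corollary}[Critical window]\label{cor:window}
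Let $P=\mathrm{Bern}(a)$ and $Q=\mathrm{Bern}(b)$ be fixed, with $a\ne b$ and $\{a,b\}\neq\{0,1\}$. Fix $c\in\R$.
\begin{enumerate}
\item If $d\ge2$ or $h<1/2$, and $mh=\log N-\frac12\log\log N+c$, then $\Popt\to\exp(-c_{a,b}e^{-c})$.
\item If $d=1$, $h\ge1/2$ and $r=\log N+c$, then $\Popt\to\Phi_{a,b}(e^{-c})$.
\end{enumerate}
\end{corollary}

\section{Exact recovery algorithm}\label{sec:algorithm}

\subsection{The three phases.}

The algorithm uses positive constants $\eta,K,\chi,\delta,\theta$ that depend only on $d$ and $\omega$. They are specified in Section \ref{sec:prelim}. Let $\rho=N^{-3\eta}$. We call the model \emph{concentrated} if $d\ge2$ and $h_*>1/4$, and \emph{diffuse} otherwise.

\paragraph*{Blocks and segments.}
Following \cite{GNW}, partition $\T$ into congruent cubes, called \emph{blocks}, of side $s\in[\chi r/2,\chi r]$. Let $V(B)$ be the set of vertices in block $B$, and call $B$ \emph{occupied} if $|V(B)|>\delta m$. The \emph{visibility graph} $H$ links two occupied blocks if their centers are within distance $r-2\sqrt d\,s$. All pairs of vertices in linked blocks are visible.

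In our regime $H$ can be disconnected. If $d\ge2$, the whole torus is one \emph{segment}, and its \emph{component} is the largest component of $H$. If $d=1$, a \emph{break} is a maximal run of unoccupied blocks whose two flanking blocks are not linked. When there are at least two breaks, their midpoints are called \emph{cuts}, and the arcs between cuts are the segments. Otherwise there are no cuts and the circle is one segment. Each segment then contains one component of $H$.

\paragraph*{Weights.}
Let $W^\circ_{uv}=\max\{-K,\min\{K,L_{uv}\}\}$. Let $W$ be the matrix $W^\circ$ with the entries between different segments set to $0$. Call a visible pair \emph{useful} if $h(u-v)\ge\theta h_*$. For such a pair, let $\alpha^+$ and $\alpha^-$ be the means of $W^\circ_{uv}$ under $P_{u-v}$ and $Q_{u-v}$, and set
\[
Z_{uv}=h_*\,\frac{2W^\circ_{uv}-\alpha^+-\alpha^-}{\alpha^+-\alpha^-}.
\]
Given $(V,\sigma)$, this has mean $h_*\sigma_u\sigma_v$. All other entries of $Z$ are $0$. Finally, call a pair \emph{strong} if $|L_{uv}|>\rho^2$.

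\begin{algorithm}[ht]
\caption{Exact recovery with optimal probability}\label{alg}
\begin{algorithmic}[1]
\State If $I>10\ell$, erase each observation independently with probability $1-10\ell/I$, and work in the resulting model.\label{l:erase}
\Statex \textbf{Phase I: approximate labels}
\State Form $H$ and the segments. Set $x_v=0$ for all $v\in V$.
\For{each segment}
\State Pick a root block $B$ of its component. Run $\lceil\ell\rceil$ steps of the power method on the restriction of $Z$ to $V(B)$, from a standard Gaussian vector. Let $x$ on $V(B)$ be the signs of the result.
\State Visit the rest of the component in breadth-first order. For $v$ in a block with parent $B$, set $x_v=\sign\sum_{u\in V(B)}Z_{uv}x_u$.
\EndFor
\Statex \textbf{Phase II: the uncertain set}
\State If the model is diffuse, repeat $x\gets\sign(Wx)$ for $\lceil\ell\rceil$ rounds.\label{l:iterate}
\State Let $U=\{v:|(Wx)_v|\le2\eta\ell\}$. Set $y_v=\sign (Wx)_v$ for $v\notin U$.\label{l:U}
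\Statex \textbf{Phase III: maximum likelihood}
\State Draw independent uniform $\xi_v,\xi_c\in[-1,1]$ for all vertices $v$ and cuts $c$.
\State For each component $A$ of the graph of strong pairs on $U$, choose $(y_v)_{v\in A}\in\{\pm1\}^A$ to maximize \eqref{eq:objective}.\label{l:ml}
\State For each cut $c$, let $\Lambda_c=\sum y_uy_vL_{uv}$, summed over visible pairs crossing $c$, and let $\tau_c$ be the lexicographic sign of $(\Lambda_c,\xi_c)$. If $\prod_c\tau_c=-1$, reverse the $\tau_c$ for which $\tau_c\cdot(\Lambda_c,\xi_c)$ is smallest.\label{l:cuts}
\State Multiply $y$ by one sign per segment, so that the two signs at each cut $c$ have product $\tau_c$. Output the result $\widehat\sigma$.
\end{algorithmic}
\end{algorithm}

The objective in Line \ref{l:ml} is
\begin{equation}\label{eq:objective}
\exp\Big(\frac\rho2\sum_{v\in A}\xi_vy_v\Big)\prod_{\{u,v\}}\big(1+e^{-y_uy_vL_{uv}}\big)^{-1},
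\end{equation}
where the product runs over the strong pairs inside $A$ and all visible pairs between $A$ and $V\setminus U$. We count arithmetic operations, random draws, and evaluations of $L_{uv}$, $h$, $h_*$, $I$ and $\alpha^\pm$ at unit cost. The algorithm outputs an arbitrary labeling if a step is undefined, or if it exceeds a large constant times $N+Nm+m^2\ell$ operations.

\subsection{Proof outline.}

A monotonicity argument reduces the theorem to the case where $\mu$ and $\gamma$ are bounded. In that case, Phase I mislabels only a small fraction of every neighborhood (Proposition \ref{prop:phase1}). After Phase II, all labels outside a set $U$ of size at most $N^{2\eta}$ are correct, up to one sign per segment (Proposition \ref{prop:phase2}). Both steps rest on a spectral norm bound that holds for all labelings at once, so the observations can be reused freely.

Phase III nearly maximizes the posterior over a list that contains the truth, which makes the algorithm optimal (Proposition \ref{prop:optimal}). It fails exactly when the genie errs at some vertex or two cuts conflict (Proposition \ref{prop:genie}). A joint Poisson approximation for these two obstructions gives the formula (Proposition \ref{prop:poisson}).

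\section{Phase I: Proof of approximate recovery}\label{sec:phase1}

\subsection{Preliminaries.}\label{sec:prelim}

Write $\Ec=\E[\,\cdot\mid V,\sigma]$. We count configurations of vertices with the multivariate Mecke formula \cite{LP}. It says that the expected number of ordered $j$-tuples with a given property is the integral, over $j$ added points, of the probability that they have the property. We also use the Chernoff bound $e^{-w}(ew/y)^y$, which bounds $\pr(\mathrm{Poisson}(w)\ge y)$ for $y>w$ and $\pr(\mathrm{Poisson}(w)\le y)$ for $y<w$.

\begin{lemma}[One observation]\label{lem:one}
Fix a visible pair $u,v$ and drop it from the notation.
\begin{enumerate}
\item[(a)] $\int\max(p,q)\min(1,L^2)\le13h$.
\item[(b)] $|1-\varphi(t)|\le(1+4t^2)h$.
\item[(c)] If $13e^{-K/2}\le\epsilon\le1/2$, then $\Ec e^{-\sigma_u\sigma_vW^\circ/2}\le1-(1-\epsilon)h$ and $h\le\sigma_u\sigma_v\Ec W^\circ\le C_Kh$, where $C_K\ge K$ depends only on $K$.
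\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $2h=\int\max(p,q)(1-e^{-|L|/2})^2$ and $1-e^{-|L|/2}\ge(1-e^{-1/2})\min(1,|L|)$.

(b) For $z=\frac12+it$, let $f_z(y)=zy+1-z-y^z$. Then $f_z(1)=f_z'(1)=0$ and $|f_z''|=(1+4t^2)f_{1/2}''$, so $|f_z|\le(1+4t^2)f_{1/2}$. Now use $1-\varphi(t)=\int qf_z(p/q)$, with the integrand extended by continuity where $pq=0$.

(c) By symmetry assume $\sigma_u=\sigma_v$. Splitting the integral at $L=\pm K$ and using (a) gives
\[
1-14h\le1-h-\int_{L<-K}\sqrt{pq}\le\Ec e^{-W^\circ/2}\le1-h+e^{-K/2}\int_{L>K}p\le1-(1-\epsilon)h.
\]
The bounds on the mean follow from (a) and the inequalities $1-e^{-w/2}\le w/2\le1-e^{-w/2}+e^{K/2}w^2/8$ for $|w|\le K$.
\end{proof}

Add to $V$ a finite set $S$ of labeled points, and let $z_u=\frac12+it_u$ for $u\in S$. With the convention $e^{-z\cdot\infty}=0$, the generating functional of the Poisson process gives
\begin{equation}\label{eq:pgf}
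\E\exp\Big(-\sum_{u\in S}\sum_{v\in V}z_uX_{uv}\Big)=\exp\Big(-\int_\T\Big[1-\E\prod_{u\in S}\varphi_{y-u}(-\sigma_u\sigma_yt_u)\Big]dy\Big),
\end{equation}
where $\sigma_y$ is a uniform sign. Let $T_v=\sum_uX_{uv}$. This is the log-likelihood ratio of the genie in favor of the true label of $v$.

\begin{lemma}[The genie]\label{lem:genie}
Let $T=T_0$ for a point added at $0$, and let $\xi$ be an independent uniform variable on $[-1,1]$. Then $\mu=N[\pr(T<0)+\frac12\pr(T=0)]$, and \eqref{eq:mubounds} holds. Moreover,
\[
N\pr(T+\rho\xi\le0)=(1+O(\rho))\mu,\qquad N\pr(|T|\le2\rho)=O(\mu).
\]
\end{lemma}
\begin{proof}
Let $\nu(dy)=e^{-y/2}\pr(T\in dy)$ on $\R$. By \eqref{eq:pgf}, its Fourier transform is $e^{-\psi(t)}$. This is real, so $\nu$ is symmetric. Hence $\pr(T<0)+\frac12\pr(T=0)=\frac12\int e^{-|y|/2}\nu(dy)$. This equals $\mu/N$, because $\frac12e^{-|y|/2}=\frac1\pi\int e^{ity}(1+4t^2)^{-1}dt$. Lemma \ref{lem:one}(b) gives $I\le\psi(t)\le(1+4t^2)I$, and \eqref{eq:mubounds} follows.

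With $G(y)=\pr(y+\rho\xi\le0)$, symmetry gives
\[
\pr(T+\rho\xi\le0)=\frac12\int\big[e^{y/2}G(y)+e^{-y/2}G(-y)\big]\nu(dy).
\]
The bracket is $e^{-|y|/2}$ for $|y|\ge\rho$, and is $1+O(\rho)$ otherwise. Finally, $e^{y/2}=O(e^{-|y|/2})$ for $|y|\le2\rho$.
\end{proof}

\paragraph*{Standing conditions.}
Until Section \ref{sec:finish} we assume that $\mu+\gamma=O(1)$ and $I\le10\ell$. Take $t\in(0,1)$ with $\omega(t)\le1/2$ and put $\kappa=t/2$. Assumption \ref{ass} and \eqref{eq:mubounds} then give
\begin{equation}\label{eq:standing}
Ne^{-I}=O(\sqrt\ell),\qquad (1-o(1))\ell\le I\le mh_*\le I/\kappa,\qquad r\ge\ell-O(1)\ \text{ if }d=1.
\end{equation}
In particular $m\ge(1-o(1))\ell$, and $m\le4I/\kappa\le40\ell/\kappa$ if $h_*>1/4$. Note also that $m/r^d$ lies between two positive constants depending on $d$.

\paragraph*{Constants.}
We choose the constants in the following order. First, $\zeta\le1/2$ comes from Lemma \ref{lem:clusters}, and $\eta\le1/100$ from Lemma \ref{lem:fragile}. Next, $\epsilon=\eta/10$, $K$ comes from Lemma \ref{lem:one}(c), and $\beta=\eta\kappa/(200C_K)$. Then $\chi$ and $\delta$ come from Proposition \ref{prop:geometry}. Last, $\theta$ is the value of $t$ in Lemma \ref{lem:regular}(b) for $c=\delta/1000$.

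\medskip
When all $t_u=0$, the integral in \eqref{eq:pgf} is $\int[1-\prod_{u\in S}(1-h(y-u))]\,dy$. It increases with $S$, equals $I$ for a single point, and equals $I+D(x)$ for two points with difference $x$, where
\[
D(x)=\frac12\int_\T\big[h(y)(1-h(y-x))+h(y-x)(1-h(y))\big]dy .
\]
If $X_{uv}$ is replaced by $\sigma_u\sigma_vW^\circ_{uv}$, then by Lemma \ref{lem:one}(c) these two exponents are still at least $(1-\epsilon)I$ and $(1-\epsilon)(I+D(x))$.

\begin{lemma}[Two vertices]\label{lem:two}
Let $N$ be large. If $h_*\le1/4$, then $I+D(x)\ge1.74\ell$. In every diffuse model, $I+D(x)\ge1.49\ell$. In a concentrated model, $D(x)\ge I\|x\|/(4r)$ for $\|x\|\le2r$.
\end{lemma}
\begin{proof}
We always have $D(x)\ge(1-h_*)I$, which gives the first claim. For $d=1$ it gives $I+D(x)\ge I(2-I/m)$. This expression increases in $m$ and in $I\le m$, and $m=2r\ge(2-o(1))\ell$. The second claim follows.

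In a concentrated model $r^d=O(\ell)$. For $x\ne0$, let $j=\lceil2r/\|x\|\rceil\le4r/\|x\|$. The supports of $h$ and $h(\cdot-jx)$ meet in a null set, so the triangle inequality gives $2I\le j\|h-h(\cdot-x)\|_1\le2jD(x)$.
\end{proof}

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] W.h.p., every ball of radius $3r$ contains $O(m)$ vertices.
\item[(b)] For each $c>0$ there is $t>0$ such that, w.h.p., every vertex $v$ has at most $cm$ visible partners $u$ with $h(u-v)<th_*$.
\item[(c)] W.h.p., the spectral norms of $W-\Ec W$ and $Z-\Ec Z$ are $O(\sqrt\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $m\ge\ell/2$, part (a) follows from the Chernoff bound and a union bound over a grid of cubes with side comparable to $r$. In (b), a given vertex fails with probability at most $(e\omega(t)/c)^{cm}$, which is at most $N^{-2}$ for small $t$.

For (c) we use \cite[Corollary 3.12 and Remark 3.13]{BvH}. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $b$ in absolute value, and the variances in each row sum to at most $v$. Then its norm exceeds $C\sqrt v+t$ with probability at most $ne^{-t^2/(Cb^2)}$, for a universal constant $C$. Condition on $(V,\sigma)$, which determines the segments. By Lemma \ref{lem:one}, the entries of $W$ and $Z$ are $O(1)$ and have variance $O(h_*)$. By (a) we may take $v=O(mh_*)=O(\ell)$, and w.h.p.\ $|V|\le2N$.
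\end{proof}

\subsection{Structure of the visibility graph.}

\begin{proposition}\label{prop:geometry}
There are $\chi,\delta>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every block contains at most $\beta m/4$ vertices. Every ball of radius $r$ contains at most $\beta m/2$ vertices outside the blocks visited in Phase I.
\item[(b)] If $d=1$, every break has length in $[0.97r,1.02r]$ and contains at most $\beta m/4$ vertices. Breaks are more than $10r$ apart. There are at most $N^{0.05}$ of them, and none if $r\ge1.1\ell$.
\end{enumerate}
Also, if $d=1$, a given run of blocks of length at least $0.97r$ is entirely unoccupied with probability at most $N^{-0.96}$.
\end{proposition}
\begin{proof}
Call a set of blocks \emph{local} if its diameter is at most $Ar$, for a large constant $A$ chosen after all the others. For any $A$ there are $O(N)$ local sets.

Choose $\epsilon_2>0$ with $(4e\epsilon_2/\beta)^{\beta/8}\le e^{-2}$. By the Chernoff bound, w.h.p.
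\begin{equation}\label{eq:fewpoints}
\text{every local set of volume at most $\epsilon_2m$ contains at most $\beta m/4$ vertices.}
\end{equation}
Let $\epsilon_1\le1/100$ and $\chi\le1/(100\sqrt d)$ be small in terms of $d$ and $\epsilon_2$. In particular $s^d\le\epsilon_2m$, which gives the first claim of (a). Let $k=\lceil(1+\epsilon_1)\ell/s^d\rceil$, which is bounded in terms of $d$ and $\chi$.

A set of unoccupied blocks of volume $w$ contains at most $(\delta m/s^d)w$ vertices. So for small $\delta$, a given set of blocks of volume $w$ is entirely unoccupied with probability at most $e^{-(1-\epsilon_1/4)w}$. This proves the last sentence of the proposition. For $k$ blocks the bound is at most $N^{-1-\epsilon_1/2}$. Thus w.h.p.
\begin{equation}\label{eq:fewblocks}
\text{every local set of unoccupied blocks has fewer than $k$ blocks, and so has volume below $(1+\epsilon_1)\ell$.}
\end{equation}
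We also require $k\delta\le\beta/4$, so such a set contains at most $\beta m/4$ vertices. If $k=1$, all blocks are occupied and $H$ is connected, so we are done. Otherwise $r^d=O(\ell)$, and local sets can be treated as subsets of $\R^d$.

\emph{The case $d=1$.} All occupied blocks are visited, which gives (a). A break has length greater than $r-3s\ge0.97r$. The upper bound on its length, the separation of breaks, and their absence for $r\ge1.1\ell$ now follow from \eqref{eq:fewblocks} and $r\ge\ell-O(1)$. The expected number of breaks is $O(N^{0.04})$, so Markov's inequality completes (b).

\emph{The case $d\ge2$.} Measure distances between blocks in the maximum norm of the grid. Linked blocks are at distance less than $g=\lceil r/s\rceil$. Call a component of $H$ \emph{large} if its diameter exceeds $4kg$. We first show that there is exactly one large component.

Fix a block $B$. For $k\le j<2k$, consider the shell of blocks whose distance from $B$ lies in $(jg,(j+1)g]$. By \eqref{eq:fewblocks}, one of these $k$ shells is entirely occupied. It is connected in $H$, since $d\ge2$. Every large component that comes within distance $k$ of $B$ meets this shell, so there is at most one such component. Next, take $k$ parallel rows of $4kg+2$ blocks, each starting within distance $k-1$ of $B$. One of them is entirely occupied, so some large component comes within distance $k-1$ of $B$. Adjacent blocks therefore determine the same large component, and it is unique. It is the largest component, since its size tends to infinity while the others have bounded size.

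Fix a ball of radius $r$, and let $S$ be the union of the blocks in the other components that meet the ball. This is a local set; suppose it is nonempty. A point within distance $r-3\sqrt d\,s$ of $S$ lies either in $S$ or in an unoccupied block. Put $m'=(1-3\sqrt d\chi)^dm$. The Brunn--Minkowski inequality and \eqref{eq:fewblocks} give
\[
(1+\epsilon_1)\ell>\big(\vol(S)^{1/d}+m'^{1/d}\big)^d-\vol(S)\ge m'+\vol(S)^{1/d}\,m'^{\,1-1/d}.
\]
Since $\ell\le(1+o(1))m$, this forces $\vol(S)\le\epsilon_2m$ when $\epsilon_1$ and $\chi$ are small. By \eqref{eq:fewpoints}, $S$ contains at most $\beta m/4$ vertices. The same holds for the unoccupied blocks meeting the ball, and (a) follows.
\end{proof}

\subsection{Labeling the blocks.}

On each segment, let $\sigma'$ be whichever of $\sigma$ and $-\sigma$ agrees better with the labels that Phase I gives to the root block.

\begin{proposition}\label{prop:phase1}
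W.h.p., at the end of Phase I every ball of radius $r$ contains at most $\beta m$ vertices with $x_v\ne\sigma'_v$.
\end{proposition}
\begin{proof}
Let $B$ be a visited block and $n_B=|V(B)|>\delta m$. Then $h_*n_B\ge\delta\ell/2$. By the choice of $\theta$, each vertex lies in at most $n_B/1000$ visible pairs that are not useful.

Suppose $B$ is a root. By Lemma \ref{lem:regular}(c), the restriction of $Z$ to $V(B)$ differs from $h_*\sigma\sigma^\top$ by at most
\[
h_*(n_B/1000+1)+O(\sqrt\ell)\le h_*n_B/500
\]
in norm. Its top eigenvalue is therefore at least $499h_*n_B/500$, and the others have modulus at most $h_*n_B/500$. Projecting the eigenvalue equation onto $\sigma^\perp$ shows that the unit top eigenvector has a component of norm at most $1/499$ in $\sigma^\perp$. Except with probability $O(N^{-3})$, the Gaussian starting vector has norm at most $N$, and its inner product with this eigenvector has modulus at least $N^{-3}$. Since $499^{\ell}>N^6$, the normalized output is then within $1/10$ of $\pm\sigma/\sqrt{n_B}$. So w.h.p.\ every root has at most $n_B/10$ errors.

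Now suppose a visited block $B$ has at most $n_B/10$ errors, and let $v$ lie in a child of $B$. Then
\[
\sigma'_v\sum_{u\in V(B)}(\Ec Z_{uv})x_u\ge h_*(0.8n_B-n_B/1000)\ge h_*n_B/2 .
\]
If $v$ is mislabeled, then $|\sum_{u\in V(B)}(Z-\Ec Z)_{uv}x_u|\ge h_*n_B/2$. By Lemma \ref{lem:regular}(c), the number of such $v$ is
\[
O\big(\ell n_B/(h_*n_B)^2\big)=O(m/\ell)\le\delta m/10.
\]
By induction, this bound holds in all visited blocks other than the roots. A ball of radius $r$ meets $O(1)$ blocks, at most two of which are roots. By Proposition \ref{prop:geometry}(a), it contains at most $\beta m/2+\beta m/20+O(m/\ell)\le\beta m$ errors.
\end{proof}

\section{Phases II and III: Reduction to the genie}\label{sec:phase2}

\subsection{Small clusters and fragile vertices.}

In a concentrated model, several nearby vertices can all be poorly connected to the rest. The next lemma shows that flipping them together is still unfavorable. For $S\subseteq V$, let $X(S)=\sum_{u\in S,\,v\notin S}X_{uv}$.

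\begin{lemma}\label{lem:clusters}
There is $\zeta\in(0,1/2]$, depending only on $d$ and $\kappa$, such that in a concentrated model, w.h.p.\ $X(S)>1$ for every $S\subseteq V$ with $2\le|S|\le\zeta\ell$ and diameter at most $2r$.
\end{lemma}
\begin{proof}
Choose $u,v\in S$ attaining the diameter, and let $x=v-u$ and $t=\|x\|/r\le2$. The other points of $S$ lie in a ball of volume $mt^d$ around $u$. By \eqref{eq:pgf}, Markov's inequality and Lemma \ref{lem:two}, the expected number of such sets with $X(S)\le1$ is at most
\[
e^{1/2}Ne^{-I}\int_{\|x\|\le2r}e^{-It/4}\sum_{j\le\zeta\ell}\frac{(mt^d)^j}{j!}\,dx .
\]
We claim that the sum is at most $e^{It/8}$. If $t\le\kappa/32$, this holds because $mt^d\le(4I/\kappa)t^2\le It/8$. Otherwise, put $y=2^d\cdot40/\kappa$, so that $mt^d\le y\ell$. The sum is then at most $(ey/\zeta)^{\zeta\ell}$, which is at most $e^{I\kappa/256}\le e^{It/8}$ for small $\zeta$. So the expected number is at most a constant times
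\begin{equation}\label{eq:pairint}
Ne^{-I}\int_{\R^d} e^{-I\|x\|/(8r)}dx=O\big(\sqrt\ell\,m/I^d\big)=O(\ell^{3/2-d})=o(1).\qedhere
\end{equation}
\end{proof}

Define the margins $M_v=\sum_u\sigma_u\sigma_vW_{uv}$ and $M^\circ_v=\sum_u\sigma_u\sigma_vW^\circ_{uv}$. They agree unless $v$ is within distance $r$ of a cut, and $M_v=\sigma'_v(W\sigma')_v$. The set of \emph{fragile} vertices is
\[
F=\{v:\min(M_v,M_v^\circ)\le3\eta\ell\}.
\]

\begin{lemma}\label{lem:fragile}
For sufficiently small $\eta\le1/100$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] No fragile vertex is within distance $r$ of a cut.
\item[(b)] $M_v>-\eta\ell$ for all $v$, and $|F|\le N^{2\eta}$.
\item[(c)] In a diffuse model, $F$ contains no strong pair, and no vertex forms strong pairs with two vertices of $F$.
\item[(d)] In a concentrated model, every subset of $F$ that is connected through visible pairs has diameter at most $2r$ and at most $\zeta\ell$ vertices.
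\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $d=1$ and $r<1.1\ell$. Let $v$ be within distance $r$ of the midpoint of a break $R$. Each of $M_v,M_v^\circ$ is a sum over an interval $J$, which is either the interval visible from $v$ or its part on the side of the cut containing $v$. By Proposition \ref{prop:geometry}(b), $J\setminus R$ has length at least $0.49r$, and the vertices in $R$ contribute at least $-K\beta m/4\ge-\eta\ell$. So if $v$ is fragile, then for one of the two choices of $J$ the sum over $J\setminus R$ is at most $4\eta\ell$.

Given the location of $v$, there are $O(1)$ candidates for $(R,J)$. For each of them, the sum over $J\setminus R$ is independent of the process in $R$. Since $rh=I/2$, the expected number of such configurations with $R$ unoccupied is at most
\[
O(N)\cdot N^{-0.96}\cdot e^{2\eta\ell-0.49(1-\epsilon)rh}=O(N^{-0.16}).
\]
By (a), it suffices to consider $M^\circ$ in the remaining parts.

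(b) For a point added to $V$,
\begin{equation}\label{eq:margin}
\pr(M^\circ_v\le y\ell)\le e^{y\ell/2-(1-\epsilon)I}\le N^{-1+y/2+\epsilon+o(1)}.
\end{equation}
Take $y=-\eta$ and $y=3\eta$, and apply Markov's inequality to the corresponding counts.

(c) By Lemma \ref{lem:one}(a), a pair $u,w$ is strong with probability at most $13h(u-w)/\rho^4$, whatever its labels. Consider added points $w,u,v$. If $u$ and $v$ are fragile, the parts of their margins that come from $V$ sum to at most $6\eta\ell+4K$. Given the three labels, these parts are independent of the observations among $w,u,v$. By Lemma \ref{lem:two}, the expected number of triples with $u,v$ fragile and $wu,wv$ strong is at most
\[
N(13I/\rho^4)^2\,e^{3\eta\ell+2K-1.49(1-\epsilon)\ell}\le N^{1+27\eta-1.48}=o(1).
\]
The same bound, with one factor $13I/\rho^4$ removed, counts the strong pairs in $F$.

(d) Margins of points more than $2r$ apart are independent. By \eqref{eq:margin} and $m=O(\ell)$, w.h.p.\ no two fragile vertices have distance in $(2r,3r]$. This gives the bound on the diameter.

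It remains to count the fragile vertices in a ball of radius $2r$. Cover the ball by $C_d$ sets of diameter at most $r$, and put $\zeta'=\zeta/(3C_d)$. At most $C_d(2\zeta'\ell+1)$ vertices of the ball have fewer than $2\zeta'\ell$ visible partners. By Lemma \ref{lem:regular}(b), there is $t>0$ such that every other vertex $v$ of the ball has at least $\zeta'\ell$ partners with $h(u-v)\ge t/4$. We require $\eta\le t\zeta'/16$. Then Lemma \ref{lem:one}(c) gives $\Ec M_v\ge4\eta\ell$, so $|M_v-\Ec M_v|\ge\eta\ell$ if $v$ is fragile. Apply Lemma \ref{lem:regular}(c) to the restriction of $\sigma$ to the concentric ball of radius $3r$. It shows that there are $O(\ell m/\ell^2)=O(1)$ such vertices. The total is at most $\zeta\ell$.
\end{proof}

\subsection{Correctness outside the uncertain set.}

\begin{proposition}\label{prop:phase2}
W.h.p., $y_v=\sigma'_v$ for all $v\notin U$, and $\{v:M_v\le\eta\ell\}\subseteq U\subseteq F$.
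\end{proposition}
\begin{proof}
Since $M_v>-\eta\ell$ for all $v$, it suffices to show that the vector $x$ in Line \ref{l:U} satisfies
\begin{equation}\label{eq:close}
|(W(x-\sigma'))_v|\le\eta\ell/2\qquad\text{for all }v.
\end{equation}
In a concentrated model, Proposition \ref{prop:phase1} bounds the left side by $2K\beta m\le0.4\eta\ell$.

In a diffuse model, let $x^j$ be the vector after $j$ rounds of Line \ref{l:iterate}. Let $e^j$ be the restriction of $x^j-\sigma'$ to $V\setminus F$, and let $E_j$ be its support. By Lemma \ref{lem:fragile}(b,c), the coordinates in $F$ contribute at most $2K+2|F|\rho^2\le2K+1$ to any entry of $W(x^j-\sigma')$.

Suppose that every ball of radius $r$ contains at most $\beta m$ vertices of $E_j$, as is true for $j=0$. Then every entry of $(\Ec W)e^j$ has modulus at most $2C_Kh_*\beta m\le\eta\ell/10$. A vertex $v\in E_{j+1}$ has $M_v>3\eta\ell$ and $\sigma'_v(Wx^j)_v\le0$, so $|((W-\Ec W)e^j)_v|\ge\eta\ell$. For any set $S$ of vertices, Lemma \ref{lem:regular}(c) therefore gives
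\[
|E_{j+1}\cap S|\le O(1/\ell)\cdot|\{u\in E_j:u\text{ is within distance }r\text{ of }S\}|.
\]
When $S$ is a ball of radius $r$, the right side is $O(m/\ell)\le\beta m$, so the induction continues. When $S=V$, we get $|E_{j+1}|=O(|E_j|/\ell)$. Hence $E_{\lceil\ell\rceil}=\emptyset$, and the left side of \eqref{eq:close} is at most $2K+1$.
\end{proof}

\paragraph*{Running time.}
We can now check that w.h.p.\ the time limit is not reached. A root costs $O(m^2\ell)$. There are several roots only if $m=O(\ell)$, and then there are at most $N^{0.05}$ of them. Propagation and one product $Wx$ cost $O(Nm)$. In Line \ref{l:iterate} we update $Wx$ only around vertices whose label has changed, at cost $O(m)$ for each. The number of changes is at most $\sum_j(|E_j|+|E_{j+1}|+|F|)=O(N)$. Line \ref{l:ml} treats at most $N^{2\eta}$ components, at cost $O(2^{|A|}|A|m)$ each, with $|A|\le\ell/2$. The remaining steps cost $O(Nm)$.

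\subsection{The errors of Phase III.}

Let $\xi'_v=\sigma'_v\xi_v$, and call $v$ \emph{bad} if $T_v+\rho\xi'_v\le0$. For a cut $c$, let $S_c$ be the sum of $X_{uv}$ over the visible pairs crossing $c$. Let $\tau^*_c$ be the product of the values of $\sigma\sigma'$ on the two sides of $c$, and let $\xi'_c=\tau^*_c\xi_c$. Given $(V,\sigma,Y)$, the variables $\xi'_v,\xi'_c$ are independent and uniform on $[-1,1]$.

\begin{lemma}\label{lem:badpairs}
If $m\le\sqrt N$, the expected number of pairs of bad vertices within distance $2r$ is $o(1)$.
\end{lemma}
\begin{proof}
We have $\Ec e^{-X_{uv}}\le1$. So two added points with difference $x$ are both bad with probability at most $e^\rho\,\E e^{-(T_u+T_v)/2}\le e^{\rho-I-D(x)}$. Now apply Lemma \ref{lem:two}. In a concentrated model, the claim follows from \eqref{eq:pairint}. If $h_*\le1/4$, the expectation is $O(N^{1.5-1.74})$. In the remaining case $m=O(\ell)$, and it is $O(\ell N^{1-1.49})$.
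\end{proof}

\begin{proposition}\label{prop:genie}
W.h.p., after Line \ref{l:ml} we have $y_v\ne\sigma'_v$ exactly when $v$ is bad. Moreover, w.h.p., $\widehat\sigma=\pm\sigma$ if and only if no vertex is bad and no two of the vectors $(S_c,\xi'_c)$ conflict.
\end{proposition}
\begin{proof}
We first show that every bad vertex lies in $U$. For a point $v$ added to $V$, the contribution $\sigma_u\sigma_vW_{uv}^\circ$ of a partner has mean zero under the weight $e^{-X_{uv}/2}$, because the two values of $\sigma_u$ cancel. The Mecke formula and Lemma \ref{lem:one}(a) thus give
\[
\E\big[e^{-T_v/2}(M_v^\circ)^2\big]=e^{-I}\int_{\|x\|\le r}\int\sqrt{p_xq_x}\,(W^\circ)^2\,dx\le13K^2Ie^{-I}.
\]
So the expected number of vertices with $T_v\le\rho$ and $M^\circ_v\ge\eta\ell$ is $O(Ne^{-I}/\ell)=o(1)$. W.h.p., every bad vertex is therefore fragile, is far from the cuts, and has $M_v=M_v^\circ<\eta\ell$. By Proposition \ref{prop:phase2}, it lies in $U$.

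Next, by Lemma \ref{lem:genie}, the expected number of vertices with $|T_v+\rho\xi'_v|\le\rho N^{-\eta}$ is at most $N^{1-\eta}\pr(|T|\le2\rho)=o(1)$. Assume there are none.

Let $A$ be a component in Line \ref{l:ml}. No pair in \eqref{eq:objective} crosses a cut, and the objective is positive at $y=\sigma'$. Flipping a set $S\subseteq A$ multiplies this value by $e^{-g(S)}$, where
\[
g(S)=X(S)+\rho\sum_{v\in S}\xi'_v+\mathrm{err}(S),\qquad|\mathrm{err}(S)|\le|S||U|\rho^2\le|S|\rho N^{-\eta}.
\]
Here $\mathrm{err}(S)$ accounts for the omitted pairs in $U$, which are not strong. Thus $g(\{v\})$ is negative if $v$ is bad and positive otherwise. In a diffuse model, $|A|=1$ by Lemma \ref{lem:fragile}(c). In a concentrated model, Lemmas \ref{lem:fragile}(d) and \ref{lem:clusters} give $g(S)\ge1-o(1)$ whenever $|S|\ge2$, and $A$ contains at most one bad vertex by Lemma \ref{lem:badpairs}. In both cases the maximizer flips exactly the bad vertices.

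Every segment contains a vertex outside $U$. With one segment this holds because $|U|\le N^{2\eta}$; with several, it holds because the occupied blocks flanking a break are within distance $r$ of its cut. So a bad vertex makes the output wrong.

If no vertex is bad, the output is correct exactly when $\tau_c=\tau_c^*$ for all $c$. We have $\tau^*_c\cdot(\Lambda_c,\xi_c)=(S_c,\xi'_c)$ and $\prod_c\tau_c^*=1$. Hence Line \ref{l:cuts} succeeds exactly when either none of these vectors is negative, or one is negative and it has the smallest absolute value. This is the same as having no conflict.
\end{proof}

\section{Optimality and the limiting probability: Proof of Theorem \ref{thm:main}}\label{sec:limit}

\subsection{No estimator does better.}

\begin{proposition}\label{prop:optimal}
$\Popt\le\pr(\widehat\sigma=\pm\sigma)+o(1)$.
\end{proposition}
\begin{proof}
The posterior probability $\mathsf p(w)$ of a labeling $w$ is proportional to $\prod(1+e^{-w_uw_vL_{uv}})^{-1}$, taken over visible pairs. Let $\mathcal S$ be the set of labelings that agree with $y$ outside $U$, up to one sign per segment. By Proposition \ref{prop:phase2}, w.h.p.\ $\sigma\in\mathcal S$.

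W.h.p.\ no vertex of $U$ is within distance $r$ of a cut. On $\mathcal S$, the posterior is then a constant times three kinds of factors:
\begin{itemize}
\item the products in \eqref{eq:objective}, which depend only on the labels of $U$ relative to their segments;
\item one factor $(1+e^{-\tau_c\Lambda_c})^{-1}$ for each cut, which depends only on the signs of the segments;
\item the product over pairs in $U$ that are not strong, which varies by a factor of at most $e^{|U|^2\rho^2}=1+o(1)$.
\end{itemize}
The exponential term in \eqref{eq:objective}, multiplied over all components, varies by a factor of at most $e^{|U|\rho}=1+o(1)$. Line \ref{l:cuts} maximizes the product of the cut factors subject to $\prod_c\tau_c=1$. So for some deterministic $\epsilon_N\to0$, the event
\[
\mathcal G=\Big\{\mathsf p(\widehat\sigma)\ge(1-\epsilon_N)\max_{\mathcal S}\mathsf p\Big\}
\]
has probability $1-o(1)$. Both $\mathcal S$ and $\mathcal G$ are determined by the data and the random choices of the algorithm. For any estimator $\widetilde\sigma$, conditioning on these gives
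\[
\pr(\widetilde\sigma=\pm\sigma)\le\pr(\sigma\notin\mathcal S)+\pr(\mathcal G^c)+\E\Big[2\max_{\mathcal S}\mathsf p\,;\mathcal G\Big]\le o(1)+\frac{\pr(\widehat\sigma=\pm\sigma)}{1-\epsilon_N}.\qedhere
\]
\end{proof}

\subsection{Poisson approximation for bad vertices.}

\begin{lemma}\label{lem:local}
Let $m\le\sqrt N$, and let $\Xi$ be a stationary marked point process on $\T$ with $\E|\Xi|=O(1)$. Suppose that its restrictions to sets at mutual distance greater than $2r$ are independent, and that the expected number of pairs of its points within distance $2r$ is $o(1)$. Then its collection of marks is within $o(1)$ in total variation of a Poisson process with the same mean measure.
\end{lemma}
\begin{proof}
Let $k\to\infty$ with $kr=o(N^{1/d})$. Divide $\T$ into $k^d$ congruent cubes, and delete the points within distance $2r$ of their boundaries. This deletes $o(1)$ points in expectation, and makes the contents of the cubes independent and identically distributed. The expected number of pairs in a common cube is at most $o(1)+k^{-d}(\E|\Xi|)^2=o(1)$. So we may also delete the points that share a cube. What remains is a $\mathrm{Bin}(k^d,p)$ number of independent, identically distributed marks, with $p=O(k^{-d})$. Replacing this binomial variable by a Poisson variable costs at most $k^dp^2=o(1)$.
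\end{proof}

\begin{lemma}\label{lem:badpoisson}
The number of bad vertices is within $o(1)$ of $\mathrm{Poisson}(\mu)$ in total variation.
\end{lemma}
\begin{proof}
Let $p_0$ be the probability that an added point is bad, so that $Np_0=\mu+o(1)$ by Lemma \ref{lem:genie}. If $m\le\sqrt N$, apply Lemmas \ref{lem:badpairs} and \ref{lem:local}.

Suppose $m>\sqrt N$, so that $h_*=O(\ell/\sqrt N)$. We compute factorial moments. With $G$ as in Lemma \ref{lem:genie}, Fourier inversion of $e^{y/2}G(y)$ gives, for $y\in(-\infty,\infty]$,
\[
G(y)=\int_\R f(t)e^{-zy}dt,\qquad z=\tfrac12+it,\qquad f(t)=\frac{\sinh(\rho z)}{2\pi\rho z^2}.
\]
Put $R=N^{1/20}$. Since $|f(t)|=O(\min\{|z|^{-1},\rho^{-1}|z|^{-2}\})$, we have $\int|f|=O(\ell)$ and $\int_{|t|>R}|f|=O(N^{-1/50})$.

Fix $j$, and add a set $S$ of $j$ labeled points. They are all bad with probability
\[
\int_{\R^j}\prod_{u\in S}f(t_u)\;\E e^{-\sum_uz_uT_u}\,dt .
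\]
The expectation is the product of \eqref{eq:pgf} and the factors $\Ec e^{-(z_u+z_v)X_{uv}}$ for pairs in $S$. Each of these factors has modulus at most $1$. Hence the expectation has modulus at most $e^{-jI+j^2Ih_*}=O(e^{-jI})$ for all $t$.

Now let $|t_u|\le R$ for all $u$. For equal labels, a pair factor is $\int_{pq>0}q\,e^{-i(t_u+t_v)L}$. By Lemma \ref{lem:one}(a) and the Cauchy--Schwarz inequality, it differs from $1$ by at most $(2+2R)\int q\min(1,|L|)=O(R\sqrt{h_*})$. The case of unequal labels is symmetric. For complex numbers with $|\varphi_u|\le1$, telescoping gives
\[
\Big|1-\prod_u\varphi_u-\sum_u(1-\varphi_u)\Big|\le\sum_{u\neq v}|1-\varphi_u||1-\varphi_v|.
\]
So by Lemma \ref{lem:one}(b), the integral in \eqref{eq:pgf} is $\sum_u\psi(t_u)+O(R^4Ih_*)$. Both error terms are $O(N^{-1/10})$.

Since $p_0=\int fe^{-\psi}$ and $\psi\ge I$, the $j$ points are all bad with probability $p_0^j+O(e^{-jI}N^{-1/100})$, uniformly in their locations and labels. By \eqref{eq:standing}, the $j$th factorial moment is $\mu^j+o(1)$. The method of moments, applied along subsequences on which $\mu$ converges, finishes the proof.
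\end{proof}

\subsection{Gaps in dimension one.}

Let $d=1$ and $\Pi=\sum_\Gamma(1-h)^{|\Gamma|}=\prod_{k\ge1}(1-(1-h)^k)^{-1}$. Expanding the logarithm gives
\[
\log\Pi=\sum_{j\ge1}\frac{(1-h)^j}{j(1-(1-h)^j)}\le\sum_{j\ge1}\frac1{j^2h}\le\frac2h=\frac{4r}I .
\]
Since $\E e^{-S_\Gamma/2}=(1-h)^{|\Gamma|}$, the number of negative vectors in Definition \ref{def:gap} is Poisson with mean between $\gamma/2$ and $\gamma\Pi$. A conflict requires a negative vector, and any two negative vectors conflict. Thus, without using the standing conditions,
\begin{gather}
e^{-\gamma\Pi}\le\Phi\le(1+\gamma/2)e^{-\gamma/2},\label{eq:Phi}\\
\text{if }I\ge\ell/2:\qquad\gamma\Pi=o(1)\text{ when }r\ge1.1\ell,\qquad h\ge1/5\text{ and }\Pi\le e^{10}\text{ when }r<1.1\ell.\label{eq:Pi}
\end{gather}

A \emph{gap} is the arc between two consecutive vertices. Number the vertices on each side by their distance from the gap. The visible pairs crossing the gap then form a Ferrers graph, which we call its \emph{shape}.

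\begin{lemma}\label{lem:shapes}
Let $d=1$ and $r<1.1\ell$. For every $\Gamma$, the expected number of gaps of shape $\Gamma$ is at most $\gamma$. For fixed $\Gamma$, the expected number that also have length greater than $r-\sqrt\ell$ is $(1-o(1))\gamma$.
\end{lemma}
\begin{proof}
The empty shape corresponds to length greater than $r$, and the expected number of such gaps is $Ne^{-r}$, up to the negligible event $|V|=1$. Consider instead a gap of length $r-w$, with $0<w<r$. The gap to the right of a given vertex has this length with density $e^{-(r-w)}$. Let $0=x_0<x_1<\cdots$ and $0=y_0<y_1<\cdots$ be the distances from the gap to the vertices on its two sides. A pair is visible exactly when $x_i\le w-y_k$.

The points $x_i$ and $w-y_k$ in $(0,w)$ form two independent unit Poisson processes. Reading them from left to right gives a word in two letters. Such words correspond bijectively to nonempty partitions: the first part is one more than the number of $y$-letters, and each $x$-letter adds a part equal to one more than the number of $y$-letters after it. A given word of length $j$ has probability $e^{-2w}w^j/j!$. So the expected number of gaps with the corresponding shape is
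\[
N\int_0^re^{-(r-w)}e^{-2w}\frac{w^j}{j!}\,dw=\gamma\int_0^re^{-w}\frac{w^j}{j!}\,dw\le\gamma .
\]
For fixed $j$, the part of the last integral over $w<\sqrt\ell$ tends to $1$.
\end{proof}

\begin{proposition}\label{prop:poisson}
In every dimension, the probability that no vertex is bad and no two cuts conflict is $e^{-\mu}\Phi+o(1)$.
\end{proposition}
\begin{proof}
If $d\ge2$ or $r\ge1.1\ell$, then w.h.p.\ there are no cuts, and $\Phi=1-o(1)$. So Lemma \ref{lem:badpoisson} suffices. Let $d=1$ and $r<1.1\ell$.

Give each gap a vector $(S,\xi')$, where $S$ is the sum of $X_{uv}$ over the pairs crossing it. We take $\xi'=\xi'_c$ if the gap contains a cut $c$, and draw a fresh uniform variable otherwise. Given $V$, a gap of shape $\Gamma$ has a vector distributed as $(S_\Gamma,\xi)$. Fix an integer $J$, and call a gap a \emph{wall} if its length exceeds $r-\sqrt\ell$ and its shape has at most $J$ edges.

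\emph{Step 1: walls and bad vertices are jointly Poisson.} Let $\Xi$ consist of the bad vertices, with a special mark, and the walls, placed at their left endpoints and marked by their shapes and vectors. Each point is determined by the configuration within distance $r$ of it. Each wall contains a run of empty blocks of length in $[0.9r,0.92r]$ that starts within distance $s$ of its left endpoint. The expected number of pairs of walls within distance $2r$ is therefore $O(Ne^{-1.8r})=o(1)$. Any vertex sees a set of length at least $r$ outside such a run, so the expected number of close pairs formed by a wall and a bad vertex is $O(Ne^{-0.9r-hr})=N^{-0.4+o(1)}$. Lemma \ref{lem:badpairs} handles pairs of bad vertices.

By Lemmas \ref{lem:local} and \ref{lem:shapes}, up to $o(1)$ in total variation, the number of bad vertices is $\mathrm{Poisson}(\mu)$, and the vectors of the walls form an independent copy of the process in Definition \ref{def:gap} restricted to $|\Gamma|\le J$.

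\emph{Step 2: conflicting walls are cuts.} Consider the maximal unoccupied run that contains the blocks inside a wall. The centers of its flanking blocks are at distance greater than $r-\sqrt\ell-s>r-2s$, so the run is a break. W.h.p.\ it has length at most $1.02r$, and it overlaps the wall in an interval of length at least $0.97r$. Its midpoint therefore lies in the wall. So w.h.p.\ a conflict between walls is a conflict between cuts. Distinct cuts lie in distinct gaps, so a conflict between cuts is a conflict between gaps.

\emph{Step 3: other gaps are negligible.} Fix $t>0$. If no gap has $S<-t$, then both members of any conflict have $S\le t$. By Markov's inequality and Lemma \ref{lem:shapes}, the probability of a conflict involving a gap that is not a wall is at most
\[
\gamma\Pi e^{-t/2}+\gamma e^{t/2}\sum_{|\Gamma|>J}(1-h)^{|\Gamma|}+o(1).
\]
The same bound applies to conflicts involving a shape with $|\Gamma|>J$ in Definition \ref{def:gap}. Recall that $\gamma=O(1)$ and $h\ge1/5$. Letting $N\to\infty$, then $J\to\infty$, and then $t\to\infty$ completes the proof.
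\end{proof}

\subsection{Completing the proofs.}\label{sec:finish}

We now drop the standing conditions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The time bound holds by construction. By passing to subsequences, it suffices to consider three cases.

\emph{Case 1: $I\le10\ell$ and $\mu+\gamma=O(1)$.} Propositions \ref{prop:genie} and \ref{prop:poisson} show that the algorithm succeeds with probability $e^{-\mu}\Phi+o(1)$. By Proposition \ref{prop:optimal}, this is also the value of $\Popt$. The claim about the number of errors follows from Proposition \ref{prop:genie} and Lemma \ref{lem:badpoisson}.

\emph{Case 2: $I>10\ell$.} Line \ref{l:erase} multiplies $h$ by $10\ell/I$, so it preserves Assumption \ref{ass}. If $d=1$, then $r>5\ell$. By \eqref{eq:mubounds}, \eqref{eq:Phi} and \eqref{eq:Pi}, we have $\mu,\gamma\to0$ and $\Phi\to1$, both before and after erasure. By Case 1, the algorithm succeeds w.h.p.

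\emph{Case 3: $\max(\mu,\gamma)\to\infty$.} Let $g(y)=(1+y/2)e^{-y/2}$. By \eqref{eq:Phi}, every model satisfies $e^{-\mu}\Phi\le g(\max(\mu,\gamma))$. So we must show that $\Popt\to0$.

Improve the model along the following path. First reveal $\sigma_u\sigma_v$ independently for each visible pair, with a probability $\alpha$ that increases from $0$ to $1$. Then increase $r$ to $\operatorname{diam}\T$, keeping the observations noiseless. Along this path $\Popt$ does not decrease. Assumption \ref{ass} is preserved, since on visible pairs $h$ becomes $\alpha+(1-\alpha)h$. The quantity $\max(\mu,\gamma)$ varies continuously and ends at $o(1)$. For any fixed $A>0$, we can therefore stop at a model with $\max(\mu,\gamma)=A$. Cases 1 and 2 give $\Popt\le g(A)+o(1)$, and we let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $e^{-\mu}\Phi\to1$, then $\mu\to0$, and $\gamma\to0$ by \eqref{eq:Phi}. Conversely, let $\mu,\gamma\to0$. Then $I\ge\ell/2$ for large $N$ by \eqref{eq:mubounds}. If $d=1$, then \eqref{eq:Pi} gives $\gamma\Pi\to0$, so $\Phi\to1$.
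\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:boundary} and \ref{cor:window}]
For Bernoulli laws, $\psi(t)=I+m\psi_0(t)$, where $\psi_0(t)=\sum_jw_j(1-\cos tL_j)$. If $\{a,b\}=\{0,1\}$, then $\psi_0=0$ and $\mu=Ne^{-I}/2$.

Otherwise the zero set of $\psi_0$ is $(2\pi/\Delta)\mathbb Z$, or $\{0\}$ if $\Delta$ does not exist. At each zero, $\psi_0''=v:=\sum_jw_jL_j^2>0$. Keeping a single term of $\psi_0$ shows that $\sqrt m\int_k^{k+1}e^{-m\psi_0}$ is bounded uniformly in $k$ and $m$. Laplace's method and dominated convergence give, as $m\to\infty$,
\begin{equation}\label{eq:laplace}
\mu=(1+o(1))\frac{Ne^{-I}}\pi\sqrt{\frac{2\pi}{mv}}\sum_{t:\,\psi_0(t)=0}\frac1{1+4t^2}=(1+o(1))\,c_{a,b}\frac{Ne^{-I}}{\sqrt I}.
\end{equation}
The last step uses $\sum_{k\in\mathbb Z}(1+k^2/y^2)^{-1}=\pi y\coth\pi y$ with $y=\Delta/(4\pi)$.

In $\mathrm{GSBM}(\lambda,n,a,b,d)$ we have $Ne^{-I}=\lambda n^{1-\lambda\nu_dh}$, and $\gamma=\lambda n^{1-\lambda}$ if $d=1$. In part 1 of Corollary \ref{cor:boundary}, $\gamma\to0$, and $\mu\to0$ unless $\{a,b\}=\{0,1\}$. In that exceptional case $\lambda=1/\nu_d$, which forces $d\ge2$, and $\mu=1/(2\nu_d)$. In part 2, $\mu\to0$ and $\gamma=1$, and \eqref{eq:Phi} gives $0<\Phi<1$. If $\{a,b\}=\{0,1\}$, only the empty shape has finite $S_\Gamma$. Given $k\ge1$ such vectors, there is no conflict with probability $2^{1-k}$. Hence $\Phi=2e^{-\gamma/2}-e^{-\gamma}$.

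In part 1 of Corollary \ref{cor:window}, \eqref{eq:laplace} gives $\mu\to c_{a,b}e^{-c}$. If $d=1$, then $r=I/(2h)$ with $h<1/2$, so $\gamma\to0$ and $\Phi\to1$. In part 2, $\gamma=e^{-c}$ and $I\ge\ell+c$, so $\mu\to0$ by \eqref{eq:laplace}.
\end{proof}

\section{Further related work}\label{sec:related}

The occupied blocks, the visibility graph, and the comparison with the genie through margins come from Gaudio, Niu, and Wei \cite{GNW}. Later papers prove first-order thresholds in settings that Theorem \ref{thm:main} does not cover. These include asymmetric models and more than two communities \cite{GGNW,GG,GJ2,HOS}, laws that coincide on a range of distances \cite{HOS}, and distance-dependent kernels in dimension one \cite{AKL,GJ1}, which may have unbounded range in \cite{AKL}. Models with hidden locations, such as those in \cite{GMPS,ABD}, pose a different problem.

Suppose that each observation either reveals $\sigma_u\sigma_v$ or is erased. Exact recovery is then a question about the components of a soft random geometric graph. Penrose \cite{Pen16} showed that for $d\ge2$ the connectivity of such graphs is governed by a Poisson number of isolated vertices. Theorem \ref{thm:main} is an analogue for noisy observations. Our use of moments in one regime and local dependence in the other follows his paper, and the use of small-cluster counts and the Brunn--Minkowski inequality follows \cite{Pen03}. Wilsher, Dettmann, and Ganesh \cite{WDG} compared isolated vertices with uncrossed gaps in dimension one.

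Several algorithmic ingredients are also known. Chen, Kamath, Suh, and Tse \cite{CKST} combined a local spectral step, propagation, and repeated majority votes on deterministic graphs with locality. Arguments that shrink the error set and then solve small components by exhaustive search go back to Alon and Kahale \cite{AK}. Clipped likelihood ratios were used for robust testing by Huber \cite{Hub}. Line \ref{l:cuts} is Wagner's rule for decoding a single parity check \cite{SilB}.

\section{Conclusions and future directions}\label{sec:future}

For two symmetric communities, the optimal probability of exact recovery is determined at every scale by single vertices and, in dimension one, by pairs of long gaps. An efficient algorithm attains it.

With more communities, a gap can permute the labels in many ways, and it is open what replaces the gap factor. Even with two communities, we do not know this factor when $h(x)$ tends to zero at the visibility radius. It would also be interesting to let the dimension grow with $N$, since the constants in our block construction depend on $d$.

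\end{document}
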